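\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\def\dd{\mathrm{d}}
\def\BE{\mathbb{E}}
\def\BP{\mathbb{P}}
\def\BR{\mathbb{R}}
\def\BM{\mathbb{M}}
\def\BG{\mathbb{G}}
\def\CN{\mathcal{N}}
\def\CX{\mathcal{X}}
\def\bi{\mathbf{i}}
\def\Id{\mathrm{Id}}
\def\Rem{\mathrm{Rem}}
\def\hphi{\hat\varphi}

\title{How fine can the grid be? Poisson regression for transition rates
with several multiplicative time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Poisson regression for a transition rate that is a product of a
proportional covariate effect and $d\ge2$ unspecified functions, one for each
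time scale, when every time scale is cut into bins of width $\Delta$. We assume
$n$ iid individuals with at most one sojourn at risk, positive Lipschitz
baselines, bounded covariates and a regular exposure density. The fit is governed
by $D=n^d\Delta^{d-1}$. If $D\to0$, the likelihood does not determine an
estimator. If $D$ and $1/\Delta$ grow at least as powers of $n$, the estimated
cumulative rate and regression coefficients are consistent and carry an explicit
bias of order $1/D$. If also $n\Delta^4\to0$, they are jointly efficient exactly
when $\Delta\gg n^{-(2d-1)/(2d-2)}$, which for a multiplicative semi-Markov rate
means $\Delta\gg n^{-3/2}$. This range contains grids on which almost every
observed transition has its own parameter on every time scale. We thus obtain a
Breslow-type estimator for several time scales, with simultaneous confidence
bands. For suitable grids coarser than $1/n$ we also prove asymptotic normality
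of the fitted rates and of individual sojourn probabilities.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper determines how finely the time axes may be divided when a transition
rate with several time scales is fitted by Poisson regression with main effects.
The method is due to \cite{Holford} and \cite{LairdOlivier}, among others.
Transitions and time at risk are tabulated by, say, age, calendar time and
duration, and each time scale enters a log-linear model as a factor. With one
time scale, the grid is never too fine: as the bins shrink, the fit turns into the
estimators of Cox and Breslow, which place a free mass at each observed transition
and require no smoothing (see \cite{Breslow} and \cite{Johansen}). Several time
scales arise in semi-Markov models for disability insurance and throughout
epidemiology. We refer to \cite{Keiding}, Chapter X of \cite{ABGK} and
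\cite{IacobelliCarstensen} for background, and to \cite{Efron} for the
multiplicative two-way model.

The existing nonparametric theory for multiplicative rates rests on smoothing.
Marginal integration is treated in \cite{LintonNielsenGeer}, and smooth
backfitting with bandwidths of order $n^{-1/5}$ in \cite{HiabuMammen}. Splines
give efficient regression coefficients in the related partly linear Cox model
\cite{Huang}. When the effects of two time scales are \emph{added}, the estimating
equations are linear, and Hiabu, Nielsen and Scheike \cite{HiabuScheike} obtain
unsmoothed estimators and simultaneous confidence bands. They point out that none
of the known multiplicative methods provides either. Our starting point is the
work of Bladt and Lemvig \cite{BladtLemvig}, who let the bins of a Poisson
regression shrink with the sample size. They prove asymptotic normality of the
unrestricted occurrence/exposure rates, which for time and duration bins of common
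width $\Delta$ requires $n\Delta^2\to\infty$, so that each cell holds many
transitions. Among the questions they raise are pointwise theory for generalized
additive fits, uniform consistency, and the consequences for transition
probabilities.

We show that the main effects fit remains efficient on far finer grids, but not on
all of them. We assume that each individual is at risk during at most one sojourn,
that the baselines are positive and Lipschitz, and that the expected exposure has
a regular density; see (A1)--(A3) below. For $d\ge2$ time scales and
$\Delta\asymp n^{-a}$, the estimator of the cumulative rate and the regression
coefficients then behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Range of $a$ & For $d=2$ & Behaviour\\
\hline
$\frac14<a<\frac{2d-1}{2d-2}$ & $\frac14<a<\frac32$ &
 efficient, with valid confidence bands\\
$\frac{2d-1}{2d-2}\le a<\frac d{d-1}$ & $\frac32\le a<2$ &
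 consistent, but the bias is not negligible\\
$a>\frac d{d-1}$ & $a>2$ & not determined by the likelihood\\
\hline
\end{tabular}
\end{center}
The choice $a=1$ is efficient for every $d$, and so are some choices $a>1$. In the
latter case all but a vanishing fraction of the transitions are alone in their
bins on every axis. The fit then has about $d$ free parameters per observed
transition, and it is the analogue of the Breslow estimator.

The proof treats the likelihood equations as a scaling problem for a sparse random
array. The link between Poisson likelihood and matrix scaling is well known; see
\cite{Chang} for a recent statistical treatment and \cite{DuanLyuPowell} for
random matrices with prescribed margins. Here the array and its margins come from
the same $n$ individuals, so the entries are dependent, and each transition ends
the exposure in its own cell. The bias we find is an incidental parameter bias,
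akin to those for panels \cite{FernandezWeidner} and networks
\cite{JochmansWeidner}, with $n^d\Delta^{d-1}$ in the role of the degree. Our use
of a Fredholm equation for the limiting problem follows the backfitting literature
cited above.

Section \ref{sec:model} specifies the model and contains the main theorem.
Section \ref{sec:breakdown} treats grids that are too fine, and Section
\ref{sec:local} treats local rates and sojourn probabilities. Section
\ref{sec:discussion} lists what remains open. Theorems are proved in the main
text, and lemmas and corollaries in Appendix \ref{app:proofs}. Appendix
\ref{app:background} collects the concentration inequalities that we use.

Individuals are iid, their law does not depend on $n$, and limits are taken as
$n\to\infty$. Constants $c,C>0$ do not depend on $n$ and may change between
occurrences. For a measure $Q$ we write $Q\chi$ or $Q(\chi)$ for
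$\int\chi\,\dd Q$.

\section{The multiplicative model}\label{sec:model}

\subsection{Model specification}

Consider the transition from $j$ to $k$ of a jump process that visits state $j$ at
most once. An individual has baseline covariates $X\in\BR^{d_0}$, where $d_0=0$ is
allowed, and $d\ge2$ clocks
\[
 V(t)=(t-C_1,\dots,t-C_d).
\]
The origins $C_r$ are known when the sojourn in $j$ begins. Examples are a fixed
date, the date of birth and the time of entry into $j$. After shifting the
origins, we estimate on a box $W=\prod_{r=1}^d[0,\tau_r]$.

Let $Y(t)$ indicate that the individual is in state $j$ just before $t$, is under
observation and has $V(t)\in W$. We assume that $Y$ is predictable and is the
indicator of an interval, possibly empty. This allows delayed entry, right
censoring and competing transitions. Let $N$ count the observed transitions from
$j$ to $k$ in $W$. A jump of $N$, called an \emph{event}, ends the interval. The
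model states that
\[
 M(t)=N(t)-\int_0^tY(s)\,\mu(V(s))\,e^{\theta^\top X}\dd s,
 \qquad \mu(v)=\prod_{r=1}^d\alpha_r(v_r),
\]
is a martingale. The main targets are $\theta$ and the cumulative rate
\[
 A(v)=\int_{[0,v]}\mu(u)\,\dd u=\prod_{r=1}^dA_r(v_r),
 \qquad A_r(s)=\int_0^s\alpha_r(u)\,\dd u .
\]
The \emph{life line} $\{V(t):Y(t)=1\}$ is a segment parallel to
$\mathbf 1=(1,\dots,1)$. The exposure measure $\eta$ assigns to a subset of $W$
the time that the life line spends in it. We impose the following conditions.
\begin{enumerate}
\item[(A1)] Each $\alpha_r$ is positive and Lipschitz on $[0,\tau_r]$. The vector
$X$ is bounded and has a nonsingular covariance matrix.
\item[(A2)] $\BE[\eta(\dd v)\mid X=x]=p(v\mid x)\,\dd v$. The density vanishes
outside a set $W_0\subseteq W$. On $W_0$ it is Lipschitz in $v$ and bounded away
from zero and infinity, uniformly in $x$.
\item[(A3)] $W_0$ is obtained from $W$ by finitely many, possibly no, constraints
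of the form $v_r-v_s<\text{const}$. The sections $\{v\in W_0:v_r=u\}$,
$0<u<\tau_r$, have $(d-1)$-dimensional volume bounded away from zero.
\end{enumerate}
In a semi-Markov model, $V(t)$ consists of time $t$ and duration $u$, the density
$p$ is the function $\partial_2p_j^{\mathtt c}$ of \cite{BladtLemvig}, and (A3)
accommodates the constraint $u<t$.

Let $I$ indicate that an event is observed, and let $V$, without argument, be its
position. By the martingale property, the law of $(V,X)$ on $\{I=1\}$ is
\[
 \pi(\dd v,\dd x)=e^{\theta^\top x}\mu(v)p(v\mid x)\,\dd v\,\BP(X\in\dd x).
\]
Let $F_r$ be its $v_r$-marginal, with density $f_r$, and put
\[
 w_r=\alpha_r/f_r,\qquad w(v,x)=e^{\theta^\top x}\prod_{r=1}^dw_r(v_r).
\]

\subsection{Poisson regression for the multiplicative model}

Divide each axis into \emph{bins} of width $\Delta=\Delta_n\le1$, where $\Delta$
divides every $\tau_r$. Products of bins are called \emph{cells}. For a coefficient
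vector $\vartheta$ and nonnegative functions $\beta_r$ that are constant on bins,
the Poisson log-likelihood is
\[
 \ell_n(\beta,\vartheta)=\sum_{i=1}^nI_i\Big(\sum_{r=1}^d\log\beta_r(V_{ir})
 +\vartheta^\top X_i\Big)
 -\sum_{i=1}^ne^{\vartheta^\top X_i}\int\prod_{r=1}^d\beta_r(v_r)\,\eta_i(\dd v).
\]
We set $\beta_r=0$ on bins without events, which never lowers $\ell_n$, and
maximise over the other parameters. This is the usual Poisson GLM with one factor
per time scale. We write $(\hat\alpha,\hat\theta)$ for a maximiser and define
$\hat\mu$, $\hat A_r$ and $\hat A$ by substitution. The last of these, like
$\hat\mu$, is unchanged if constants are moved between the factors. Throughout,
\[
 \lambda=n\Delta,\qquad D=n^d\Delta^{d-1}=n\lambda^{d-1}.
\]

\subsection{Main results}

Call $\varphi$ \emph{additive} if
$\varphi(v,x)=\sum_{r=1}^d\varphi_r(v_r)+\varphi_0^\top x$ with
$\varphi_r\in L^2(F_r)$ and $\varphi_0\in\BR^{d_0}$. Define additive functions
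$\psi_v$ and $b$, and a vector $\psi_\theta$ of additive functions, by requiring
for all additive $\varphi$ that
\begin{equation}\label{eq:influence}
 \pi(\psi_v\varphi)=\int_{[0,v]}\mu(u)\varphi(u,0)\,\dd u,\qquad
 \pi(\psi_\theta\varphi)=\varphi_0,\qquad
 \pi(b\varphi)=\frac{2d-1}{d+1}\,\pi(w\varphi).
\end{equation}
They exist and are bounded by Lemma \ref{lem:information} below. Put
\[
 B(v)=\int_{[0,v]}\mu(u)b(u,0)\,\dd u,\qquad
 \BM_n\psi=\frac1n\sum_{i=1}^n\int\psi(V_i(t),X_i)\,\dd M_i(t).
\]

\begin{thm}[Expansion of the estimator]\label{thm:main}
Assume (A1)--(A3), and suppose that $\Delta\le n^{-\gamma}$ and $D\ge n^\gamma$ for
some $\gamma>0$. With probability tending to one, $\ell_n$ has a maximiser and
$(\hat\mu,\hat\theta)$ is unique. Moreover,
\begin{align*}
 \sup_{v\in W}\Big|\hat A(v)-A(v)-\BM_n\psi_v-\frac{B(v)}D\Big|
 &+\Big|\hat\theta-\theta-\BM_n\psi_\theta-\frac{b_0}D\Big|\\
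 &=o_\BP\big(n^{-1/2}+D^{-1}\big)+O_\BP(\Delta^2),
\end{align*}
and the pair $(B,b_0)$ is not zero.
\end{thm}

For example, let $\mu$ and $p$ be constant on the unit cube, with no covariates.
If $E=np$ is the expected exposure and $O=n\mu p$ the expected number of events,
the relative bias $B/(DA)$ equals
$\frac{2d-1}{d+1}E^{-1}(O\Delta)^{1-d}$.

The proof needs some notation. We first rewrite the likelihood, then state four
lemmas, all under the assumptions of the theorem.

\paragraph{The likelihood as a scaling problem.}
Let $\kappa_i(v)=\Delta^{-d}\eta_i(\text{the cell containing }v)$. We use three
elementary facts.
\begin{enumerate}
\item[(G1)] $0\le\kappa_i\le\Delta^{1-d}$, $\int\kappa_i(v)\,\dd v\le C$ and
$\BE\kappa_i(v)\le C$.
\item[(G2)] If $\kappa_i(v)>0$, each difference $v_s-v_r$ is within $2\Delta$ of
its constant value on the $i$th life line. If $I_i=1$, that value is
$V_{is}-V_{ir}$.
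\item[(G3)] On $\{I_i=1\}$, the vector $V_i$ has a bounded density.
\end{enumerate}
For a tuple $\bi=(i_0,\dots,i_d)$ of individuals, not necessarily distinct, let
$V_\bi=(V_{i_11},\dots,V_{i_dd})$ and
\[
 h(\bi)=I_{i_1}\cdots I_{i_d}\,w(V_\bi,X_{i_0})\,\kappa_{i_0}(V_\bi).
\]
Thus position $r\ge1$ of the tuple supplies the $r$th coordinate of a point, and
position $0$ supplies a life line that has to pass through the cell of this point.
Define measures
\[
 Q_n\chi=\frac1{n^{d+1}}\sum_\bi h(\bi)\chi(V_\bi,X_{i_0}),\qquad
 P_n\chi=\frac1n\sum_{i=1}^nI_i\,\chi(V_i,X_i),
\]
and let $F_{rn}$ be the $v_r$-marginal of $P_n$. Its atoms are almost surely
distinct. To an additive $\varphi$, which only needs to be specified at these
atoms, associate the parameters
\begin{equation}\label{eq:parameters}
 \vartheta=\theta+\varphi_0,\qquad
 \beta_r=\frac1\Delta\int_Jw_re^{\varphi_r}\,\dd F_{rn}\quad\text{on the bin }J.
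\end{equation}
The exposure term of $\ell_n$ is then exactly $nQ_ne^\varphi$. By Jensen's
inequality within bins, the event term is at least $nP_n\varphi$ plus a quantity
free of $\varphi$, with equality exactly when every $w_re^{\varphi_r}$ is constant
on the atoms in each bin. Every parameter with finite likelihood comes from
exactly one $\varphi$ with this property. Hence \eqref{eq:parameters} is a
bijection between the maximisers of $\ell_n$ and those of the concave function
\[
 L_n(\varphi)=P_n\varphi-Q_ne^\varphi .
\]

\paragraph{Operators.}
We regard $(\varphi_1,\dots,\varphi_d,\varphi_0)$ as one function on the disjoint
union $\CX$ of the intervals $[0,\tau_r]$ and $d_0$ extra points. Let $m$ be the
measure on $\CX$ that equals $F_r$ on the $r$th interval and has unit mass at each
extra point. Define $m_n$ in the same way from the $F_{rn}$. The symbols
$\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $m_n$,
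and the last two also denote operator norms. For a bounded kernel $K$ on
$\CX\times\CX$, we write $K$ and $K_n$ for the integral operators with respect to
$m$ and $m_n$.

Define functions $T\chi$, $T_n\chi$ and $\rho$ on $\CX$ by
\[
 \int(T\chi)\varphi\,\dd m=\pi(\chi\varphi),\qquad
 \langle T_n\chi,\varphi\rangle=Q_n(\chi\varphi),\qquad
 \langle\rho,\varphi\rangle=(Q_n-P_n)\varphi .
\]
Explicitly, $(T\chi)_0=\pi(\chi x)$, and for $r\ge1$ we use the version
\begin{equation}\label{eq:T}
 (T\chi)_r(v_r)=w_r(v_r)\int\BE\big[e^{\theta^\top X}p(v\mid X)\chi(v,X)\big]
 \prod_{s\ne r}\alpha_s(v_s)\,\dd v_s .
\end{equation}
In particular $(T1)_r=1$ and $\rho_r=(T_n1)_r-1$. Let $\CN$ be the span of
$e_2,\dots,e_d$, where $e_r$ equals $1$ on the $r$th interval, $-1$ on the first
and $0$ elsewhere. The elements of $\CN$ represent the additive function zero. Let
$\Gamma$ be the kernel $\sum_{r=2}^de_r(y)e_r(y')$.

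\begin{lem}[Information operator]\label{lem:information}
The functions $f_r$ and $w_r$ are Lipschitz and bounded away from zero. Moreover:
\begin{enumerate}
\item For bounded $\chi$ there is a kernel $K^\chi$, bounded by $C\sup|\chi|$, such
that for additive $\varphi,\varphi'$,
\[
 \pi(\chi\varphi\varphi')=\sum_{r=1}^d\int(T\chi)_r\varphi_r\varphi'_r\,\dd F_r
 +\int\varphi\,K^\chi\varphi'\,\dd m .
\]
\item On $L^2(m)$, the operator $T$ has null space $\CN$. There are bounded kernels
$K$ and $R$ with $T+\Gamma=\Id+K$ and $(\Id+K)^{-1}=\Id+R$.
\item If $a$ is bounded and orthogonal to $\CN$ in $L^2(m)$, then $\psi=(\Id+R)a$
solves $T\psi=a$, and $\psi_r-a_r$ is Lipschitz with constant at most $C\sup|a|$
for $r\ge1$.
\end{enumerate}
\end{lem}

\paragraph{Orders of magnitude.}
An assertion holds \emph{with high probability} if it fails with probability
$O(n^{-q})$ for every $q$. As in \cite{ErdosKnowlesYau}, we write $\zeta\prec a_n$
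or $\zeta=O_\prec(a_n)$ if $|\zeta|\le n^\varepsilon a_n$ with high probability for
every $\varepsilon>0$. Test functions below are deterministic and may depend on
$n$, with bounds that do not. The estimates are uniform in them, and therefore
hold simultaneously for polynomially many test functions. A test function is
\emph{regular} if it is bounded and Lipschitz in $v$ on each cell, uniformly in
$x$, $n$ and the cell. Put
\[
 \delta=(n^{-1}+D^{-1})^{1/2},\qquad \delta'=n^{-1/2}+\delta^2+\Delta .
\]
The symbol $\Rem$ denotes any term bounded by
$C\Delta^2+O_\prec\big(n^{-c}(n^{-1/2}+D^{-1})\big)$ for some $c>0$. Terms of order
$\delta\delta'$, $\Delta n^{-1/2}$ and $\Delta/D$ are of this kind. So is
\begin{equation}\label{eq:intermediate}
 n^{-1}\lambda^{-l}=(n^{-1})^{1-l/(d-1)}(D^{-1})^{l/(d-1)},\qquad 0\le l\le d-2 .
\end{equation}

The next lemma says that $Q_n$ has nearly the same low-order margins as $\pi$,
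although most tuples have weight zero.

\begin{lem}[Margins]\label{lem:margins}
For bounded $\chi$, the following holds.
\begin{enumerate}
\item $Q_n\chi-\pi\chi\prec\delta'$ and
$\|T_n\chi-T\chi\|_\infty+\|\rho\|_\infty\le C\Delta+O_\prec(\delta)$.
\item Simultaneously for all additive $\varphi,\varphi'$ with
$\|\varphi\|_2,\|\varphi'\|_2\le1$,
\[
 Q_n(\chi\varphi\varphi')=\sum_{r=1}^d\int(T\chi)_r\varphi_r\varphi_r'\,\dd F_{rn}
 +\langle\varphi,K^\chi_n\varphi'\rangle+O_\prec(\delta+\Delta).
\]
\item $\|G_n\rho\|_\infty\prec\delta'$ for every bounded deterministic kernel $G$.
\end{enumerate}
\end{lem}

There are two sources of bias. One is the exposure that an individual contributes
to the cell of its own event. The other is the variance of the margins of $Q_n$.

\begin{lem}[Terms of order $1/D$]\label{lem:bias}
For regular $\psi$, the following holds.
\begin{enumerate}
\item $\displaystyle(P_n-Q_n)\psi=\BM_n\psi
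-\sum_{r=1}^d\int(T\psi)_r\,\dd(F_{rn}-F_r)-\frac{\pi(w\psi)}{(d+1)D}+\Rem$.
\item If $\lambda<1$, then
$\displaystyle\langle T_n\psi-T\psi,\rho\rangle=\frac{2d\,\pi(w\psi)}{(d+1)D}+\Rem$.
\end{enumerate}
\end{lem}

\begin{lem}[Solution of the likelihood equations]\label{lem:solution}
With high probability, $L_n$ has a maximiser, which is unique modulo $\CN$. It has
a representative $\hphi$ with
\[
 \|\hphi\|_\infty\le C\Delta+O_\prec(\delta),\qquad \|\hphi+\rho\|_2\prec\delta'.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Existence and uniqueness follow from Lemma \ref{lem:solution} and
\eqref{eq:parameters}.

\emph{Step 1: linear functionals.} Let $a$ be a deterministic function on $\CX$
that is bounded and Lipschitz on each bin, uniformly in $n$, and orthogonal to
$\CN$ in $L^2(m)$. By Lemma \ref{lem:information}, $\psi=(\Id+R)a$ is regular and
$T\psi=a$. We claim that
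\begin{equation}\label{eq:key}
 \sum_{r=1}^d\Big(\int a_re^{\hphi_r}\dd F_{rn}-\int a_r\,\dd F_r\Big)
 +a_0^\top\hphi_0=\BM_n\psi+\frac{\pi(b\psi)}D+\Rem .
\end{equation}
The likelihood equation in direction $\psi$ is $P_n\psi=Q_n(\psi e^{\hphi})$. The
mass of $Q_n$ is bounded with high probability and $\|\hphi\|_\infty^3=\Rem$, so
\[
 (P_n-Q_n)\psi=\langle T_n\psi,\hphi\rangle+\tfrac12Q_n(\psi\hphi^2)+\Rem .
\]
The left side of \eqref{eq:key} equals
\[
 \sum_{r=1}^d\int a_r\,\dd(F_{rn}-F_r)+\langle a,\hphi\rangle
 +\frac12\sum_{r=1}^d\int a_r\hphi_r^2\,\dd F_{rn}+\Rem .
\]
By the previous display and Lemma \ref{lem:bias}(1), this is
\begin{equation}\label{eq:terms}
 \BM_n\psi-\frac{\pi(w\psi)}{(d+1)D}-\langle T_n\psi-a,\hphi\rangle
 -\frac12\Big(Q_n(\psi\hphi^2)-\sum_{r=1}^d\int a_r\hphi_r^2\,\dd F_{rn}\Big)+\Rem .
\end{equation}

If $\lambda\ge1$, then $D\ge n$ and $\delta^2\le2/n$. By Lemmas
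\ref{lem:margins}(1) and \ref{lem:solution}, the second, third and fourth terms of
\eqref{eq:terms} are bounded by $C\Delta^2+O_\prec(1/n)$. So is $\pi(b\psi)/D$,
and \eqref{eq:key} follows.

If $\lambda<1$, then $\Delta\le\delta^2$. By Lemma \ref{lem:margins}(2), the
bracket in \eqref{eq:terms} equals
$\langle\hphi,K_n^\psi\hphi\rangle+O_\prec(\delta^3)$. This is
$O_\prec(\delta\delta')$, because
\[
 \|K^\psi_n\hphi\|_2\le\|K_n^\psi\rho\|_2+C\|\hphi+\rho\|_2\prec\delta'.
\]
In the third term we may replace $\hphi$ by $-\rho$ at the cost
$O_\prec(\delta\delta')$. By Lemma \ref{lem:bias}(2), the terms of order $1/D$ then
add up to $\frac{2d-1}{d+1}\pi(w\psi)/D=\pi(b\psi)/D$. This proves \eqref{eq:key}.

\emph{Step 2: coefficients and grid points.} Taking $a_r=0$ for $r\ge1$ and $a_0$ a
unit vector gives the expansion of $\hat\theta$. For a grid point $v$, take
$a_0=0$ and
\begin{equation}\label{eq:av}
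 a_r=w_r1_{[0,v_r]}\prod_{s\ne r}A_s(v_s).
\end{equation}
Since $\int a_r\,\dd F_r=A(v)$ for every $r$, this $a$ is orthogonal to $\CN$. Also
$\psi=\psi_v$ and $\pi(b\psi_v)=B(v)$. By \eqref{eq:parameters},
$\hat A_r(v_r)=\int_{[0,v_r]}w_re^{\hphi_r}\dd F_{rn}$. The left side of
\eqref{eq:key} is therefore the linearisation of the product
$\hat A(v)=\prod_r\hat A_r(v_r)$ around $A(v)$, and it differs from
$\hat A(v)-A(v)$ by at most $C\max_r|\hat A_r(v_r)-A_r(v_r)|^2$.

For $\lambda\ge1$ this difference is $\Rem$, since
$|\hat A_r(v_r)-A_r(v_r)|\le C\|\hphi\|_\infty+O_\prec(n^{-1/2})$. For $\lambda<1$,
every bounded deterministic $g$ satisfies
$\langle g,\hphi\rangle=-(Q_n-P_n)g+O_\prec(\delta')\prec\delta'$. Hence
$\hat A_r(v_r)-A_r(v_r)\prec\delta'\le C\delta$, and the difference is again $\Rem$.
There are polynomially many grid points, so the expansion holds uniformly on the
grid.

\emph{Step 3: interpolation.} By Lemma \ref{lem:information}(3), the components of
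the $\psi_v$ are uniformly bounded and of uniformly bounded variation, and
$v\mapsto\psi_v$ is continuous in $L^2(\pi)$. The integrals of $g(V_r(t))$ against
$N$ and against its compensator are monotone in $g$ and Lipschitz from
$L^2(F_r)$ to $L^2(\BP)$. The bracketing bound for monotone functions
\cite[Example 19.11]{Vaart} therefore shows that the variables $\int\psi_v\,\dd M$
form a Donsker class. In particular, $\BM_n\psi_v$ differs from its multilinear
interpolation on the grid by $o_\BP(n^{-1/2})$, uniformly in $v$. The corresponding
error is zero for $\hat A$, $O(\Delta^2)$ for $A$ and $o(1)$ for $B$. This extends
the expansion to all of $W$.

Finally, $(B,b_0)=0$ would force $b=0$. But $\varphi=1$ in \eqref{eq:influence}
gives $\pi(b)>0$.
\end{proof}

Multiplying the rate by $e^{\varepsilon\varphi}$, with $\varphi$ additive, gives a
submodel with score $\int\varphi\,\dd M$, and two such scores have covariance
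$\pi(\varphi\varphi')$. By \eqref{eq:influence}, $\int\psi_v\,\dd M$ and
$\int\psi_\theta\,\dd M$ represent the derivatives of $A(v)$ and $\theta$ and lie in
the closed span of the scores. When entry, censoring and the competing transitions
are non-informative, they are thus the efficient influence functions
\cite[Chapter 25]{Vaart}. We call an estimator \emph{efficient} if it is
asymptotically linear with these influence functions. Let $(\BG,\BG_\theta)$ be the
centred Gaussian limit of $\sqrt n(\BM_n\psi_\cdot,\BM_n\psi_\theta)$.

\begin{cor}[The threshold for efficiency]\label{cor:threshold}
Assume (A1)--(A3), $n\Delta^4\to0$ and $D\ge n^\gamma$ for some $\gamma>0$. In
$C(W)\times\BR^{d_0}$,
\begin{align*}
 \sqrt n\,(\hat A-A,\hat\theta-\theta)&\overset d\longrightarrow
 (\BG,\BG_\theta)+c\,(B,b_0)&&\text{if }\sqrt n/D\to c\in[0,\infty),\\
 D\,(\hat A-A,\hat\theta-\theta)&\overset\BP\longrightarrow(B,b_0)
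 &&\text{if }\sqrt n/D\to\infty .
\end{align*}
Hence $(\hat A,\hat\theta)$ is efficient if and only if
$\Delta\,n^{(2d-1)/(2d-2)}\to\infty$.
\end{cor}

In the efficient range, inference can be based on the ordinary GLM output, even
when there are more parameters than events. Let $\mathcal J$ be the observed
information for $\vartheta$ and the log-levels of the bins containing events.
Given the data, draw a centred Gaussian vector whose covariance is the
Moore--Penrose inverse of $\mathcal J$. Let $G^*(v)$ be the derivative of
$\hat A(v)$ in the direction of this vector.

\begin{cor}[Simultaneous confidence bands]\label{cor:bands}
Assume (A1)--(A3), $n\Delta^4\to0$ and $D/\sqrt n\to\infty$. For
$0<\varepsilon<1$, let $c^*$ be the conditional $(1-\varepsilon)$-quantile of
$\sup_v|G^*(v)|$. Then
\[
 \BP\big(|\hat A(v)-A(v)|\le c^*\text{ for all }v\in W\big)\to1-\varepsilon .
\]
The Wald intervals for the coordinates of $\theta$ based on $\mathcal J$ also have
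asymptotically exact coverage.
\end{cor}

\section{Breakdown on finer grids}\label{sec:breakdown}

The number $D$ is the order of the number of tuples that connect a given event
coordinate to the rest of the sample. When it tends to zero, the effects of the
time scales can no longer be separated.

\begin{thm}[Breakdown]\label{thm:breakdown}
Assume (A1)--(A3) and $D\to0$. With probability tending to one, either $\ell_n$ has
no maximiser, or $\hat A(\tau_1,\dots,\tau_d)$ is unbounded on the set of
maximisers.
\end{thm}

\begin{proof}
Call individual $i$ \emph{isolated} if $I_i=1$ and $(i,\dots,i)$ is the only tuple
with $i_1=i$ and $h(\bi)>0$. For a fixed $i$, we bound the expected number of other
such tuples. Let $l\le d-1$ be the number of positions $r\ge1$ with $i_r=i_0$.

There are at most $n^d$ tuples with $l=0$. Each has positive weight with
probability $O(\Delta^{d-1})$, by (G3) and because $\{\kappa_{i_0}>0\}$ has volume
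$O(\Delta^{d-1})$. For $l\ge1$ there are $O(n^{d-l})$ tuples. By (G2), individual
$i_0$ confines each of the other $d-l$ coordinates to an interval of length
$4\Delta$, so the probability is $O(\Delta^{d-l})$. The expected number is thus
$O(D+\lambda+\dots+\lambda^{d-1})$, which tends to zero. Since $\BP(I=1)>0$, with
probability tending to one the first individual with an event, say $i$, is
isolated and there are other events.

Almost surely, each individual with an event has positive exposure in the cell of
that event. It follows that $i$ is alone in its bin on every axis. Indeed, if $i'$
shared the bin on an axis $r\ge2$, replacing position $r$ of $(i,\dots,i)$ by $i'$
would give a tuple of positive weight. If it shared the bin on axis $1$, the tuple
$(i',i,i',\dots,i')$ would have positive weight.

Suppose that a maximiser exists. Multiply $\hat\alpha_1$ on the bin of $V_{i1}$ by
$z>1$, and divide $\hat\alpha_2$ on the bin of $V_{i2}$ by $z$. The event term of
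$\ell_n$ is unchanged. By isolation, the only cell over the bin of $V_{i1}$ that
contributes to the exposure term is the cell of $V_i$, and its contribution is
unchanged. No other contribution increases. The new parameter is therefore also a
maximiser. As $z\to\infty$, $\hat A_1(\tau_1)\to\infty$, while the other events keep
$\hat A_2(\tau_2)$ away from zero.
\end{proof}

\section{Local rates and sojourn probabilities}\label{sec:local}

To estimate the rate at a point, each bin has to contain many events. The cells
may still be almost all empty.

\begin{thm}[Asymptotic normality of the rates]\label{thm:local}
Assume (A1)--(A3). If $n\Delta\to\infty$ and $n\Delta^3\to0$, then for each $v\in W$,
\[
 \sqrt{n\Delta}\,\big(\hat\mu(v)-\mu(v)\big)\overset d\longrightarrow
 N\Big(0,\ \mu(v)^2\sum_{r=1}^d\frac1{f_r(v_r)}\Big).
\]
If $n\Delta/\log n\to\infty$ and $\Delta\le n^{-\gamma}$ for some $\gamma>0$, then
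$\sup_{v\in W}|\hat\mu(v)-\mu(v)|\to0$ in probability.
\end{thm}

\begin{proof}
In both cases the assumptions of Theorem \ref{thm:main} hold and
$\delta^2\le2/n$ for large $n$. Let $O_r(s)$ be the number of events whose $r$th
coordinate lies in the bin of $s$. Since $w_r=\alpha_r/f_r$ is Lipschitz,
\eqref{eq:parameters} and Lemma \ref{lem:solution} give, uniformly in $v$,
\[
 \frac{\hat\mu(v)}{\mu(v)}=\big(1+O(\Delta)+O_\prec(n^{-1/2})\big)
 \prod_{r=1}^d\frac{O_r(v_r)}{n\Delta f_r(v_r)} .
\]
The count $O_r(v_r)$ is binomial with success probability
$\Delta f_r(v_r)+O(\Delta^2)$. By (G3), counts on different axes have covariance
$O(n\Delta^2)=o(n\Delta)$. The first claim follows from the multivariate Lindeberg
theorem and the delta method. The second follows from Bernstein's inequality and a
union bound over the bins.
\end{proof}

Now fix a covariate value $x^\circ$ and a segment
$\{v^\circ+t\mathbf 1:0\le t\le t^\circ\}\subset W$, and let
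\[
 \Lambda=e^{\theta^\top x^\circ}\int_0^{t^\circ}\mu(v^\circ+t\mathbf 1)\,\dd t .
\]
If $k$ is the only exit from $j$, then $e^{-\Lambda}$ is the probability that an
individual in state $j$ with clocks $v^\circ$ and covariates $x^\circ$ is still
there after time $t^\circ$. The cells along the segment contain only
$O_\BP(n\Delta^{d-1})$ events. Nevertheless, the plug-in estimator $\hat\Lambda$
converges at the parametric rate.

\begin{thm}[Sojourn probabilities]\label{thm:line}
Assume (A1)--(A3), $n\Delta^4\to0$ and $n\Delta\ge n^\gamma$ for some $\gamma>0$.
Let $\psi^\circ$ be the additive function such that, for all additive $\varphi$,
\[
 \pi(\psi^\circ\varphi)=e^{\theta^\top x^\circ}\int_0^{t^\circ}
 \mu(v^\circ+t\mathbf 1)\,\varphi(v^\circ+t\mathbf 1,x^\circ)\,\dd t .
\]
Then $\hat\Lambda-\Lambda=\BM_n\psi^\circ+o_\BP(n^{-1/2})$. In particular,
$\sqrt n(\hat\Lambda-\Lambda)\overset d\to N\big(0,\pi((\psi^\circ)^2)\big)$.
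\end{thm}

\begin{proof}
Define $\kappa^\circ$ from the segment as $\kappa_i$ is defined from a life line.
Let
\[
 Q^\circ(\dd v)=w(v,x^\circ)\kappa^\circ(v)\prod_{r=1}^dF_{rn}(\dd v_r),\qquad
 \Lambda_n=e^{\theta^\top x^\circ}\int\kappa^\circ\mu\,\dd v .
\]
By \eqref{eq:parameters}, $\hat\Lambda=Q^\circ e^{\hphi(\cdot,x^\circ)}$. The number
$\Lambda_n$ is obtained from $\Lambda$ by replacing each $\alpha_r$ by its bin
averages. The change in $\alpha_r$ is $O(\Delta)$ and integrates to zero over each
bin, and the other factors are Lipschitz. Hence $\Lambda_n=\Lambda+O(\Delta^2)$.

Put $a_0=\Lambda_nx^\circ$ and
\[
 a_r(v_r)=e^{\theta^\top x^\circ}w_r(v_r)\int\kappa^\circ(v)
 \prod_{s\ne r}\alpha_s(v_s)\,\dd v_s .
\]
The integral is bounded and constant on bins, and $\int a_r\,\dd F_r=\Lambda_n$ for
all $r\ge1$. So \eqref{eq:key} applies to $a$.

The density of the $r$th marginal of $Q^\circ$ with respect to $F_{rn}$, evaluated
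at $V_{ir}$, is $n^{1-d}$ times a sum of weights over the tuples with $i_r=i$ and
with the segment in position $0$. We bound it with \eqref{eq:pattern} from the
appendix and Lemma \ref{lem:KimVu}. Tuples of distinct individuals have
$\mathsf M\le C$ and $\mathsf M'\le C/\lambda$, and all other patterns have
$\mathsf M\le C/\lambda$. The density is therefore
$a_r(V_{ir})+O_\prec(\lambda^{-1/2})$, and tuples with a repeated index contribute
$O_\prec(1/\lambda)$ to it. Consequently, resampling one individual changes
$Q^\circ1-\sum_r\int a_r\,\dd F_{rn}$ by $O_\prec(n^{-1}\lambda^{-1/2})$. By (G3) and
$\int\kappa^\circ\dd v=t^\circ$, we also have $\BE Q^\circ1=\Lambda_n+O(1/n)$. Lemma
\ref{lem:resample} yields
\[
 Q^\circ1=\Lambda_n+\sum_{r=1}^d\int a_r\,\dd(F_{rn}-F_r)
 +O_\prec\big((n\lambda)^{-1/2}\big).
\]
Expanding the exponential, we find that $\hat\Lambda-\Lambda_n$ differs from the
left side of \eqref{eq:key} by at most
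\[
 O_\prec\big((n\lambda)^{-1/2}\big)+O_\prec(\lambda^{-1/2})\|\hphi\|_\infty
 +C\|\hphi\|_\infty^2=o_\BP(n^{-1/2}).
\]
Here we used $\lambda^{-1/2}\Delta=(\Delta/n)^{1/2}$. Finally, $a$ converges in
$L^2(m)$. The limit has $a_0=\Lambda x^\circ$, and its $r$th component equals
$e^{\theta^\top x^\circ}\mu(v^\circ+t\mathbf 1)/f_r(v_r^\circ+t)$ at $v^\circ_r+t$
for $0<t<t^\circ$ and vanishes elsewhere. Thus $\psi^\circ$ exists and
$(\Id+R)a\to\psi^\circ$ in $L^2(\pi)$. The claim follows from \eqref{eq:key}, since
$D\ge n$.
\end{proof}

\section{Discussion and further work}\label{sec:discussion}

Under (A1)--(A3), a main effects Poisson regression needs no careful choice of
grid for cumulative rates and regression coefficients. All widths with
$n^{-(2d-1)/(2d-2)}\ll\Delta\ll n^{-1/4}$ give the same efficient limit. In
contrast to the case of one time scale, the width cannot be sent to zero at will.

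Several questions remain. We have found the exponent at which the estimator breaks
down, but our results do not cover the range where $D$ stays away from zero and
grows more slowly than every power of $n$. Repeated sojourns in the same state are
not covered. Neither is exposure concentrated on a single line, as for individuals
who start in state $j$ at time zero, because it violates (A2). The results also
rely on the multiplicative form of the rate, which the unrestricted estimator of
\cite{BladtLemvig} does not need. Finally, since the bias is explicit, it is
natural to ask how far a bias correction would extend the efficient range.

\appendix

\section{Additional proofs}\label{app:proofs}

We write $\xi_i$ for the data of individual $i$, and a bar for averages over cells.
The boundary of $W_0$ inside $W$ lies in finitely many hyperplanes
$v_r-v_s=\text{const}$. An $\varepsilon$-neighbourhood of such a hyperplane meets
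any coordinate section of $W$ in volume $O(\varepsilon)$. By (A2), the restriction
of $p(\cdot\mid x)$ to the section $\{v_r=u\}$ is therefore Lipschitz in $u$ with
respect to the $L^1$ norm, and
\begin{equation}\label{eq:section}
 \int_{\{v_r=u\}}|\bar p(v\mid x)-p(v\mid x)|\prod_{s\ne r}\dd v_s\le C\Delta ,
\end{equation}
uniformly in $u$ and $x$.

\begin{proof}[Proof of Lemma \ref{lem:information}]
The integral in \eqref{eq:T} with $\chi=1$ equals $1/w_r$. It is Lipschitz by the
preceding remark and bounded away from zero and infinity by (A1)--(A3). This gives
the claims on $w_r$ and $f_r=\alpha_r/w_r$.

1. On the product of two different intervals $r$ and $s$, let $K^\chi$ be the
density of the $(v_r,v_s)$-marginal of $\chi\pi$ with respect to $F_r\otimes F_s$.
On the product of an interval with itself, let it be zero. Between interval $r$ and
extra point $l$ let it be $(T(\chi x_l))_r$, and between extra points $l,l'$ let it
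be $\pi(\chi x_lx_{l'})$. The identity follows by expanding $\varphi\varphi'$.

2. Suppose that $\pi(\varphi^2)=0$. The measure $\pi$ is equivalent to the product
of Lebesgue measure on $W_0$ and the law of $X$, so $\varphi_0=0$ by (A1). On each
open box in $W_0$, every $\varphi_r$ is then almost everywhere constant. The
interior of the convex set $W_0$ projects onto $(0,\tau_r)$. Hence every
$\varphi_r$ is constant and $\varphi\in\CN$.

By part 1, $T+\Gamma=\Id+K$ with a bounded symmetric kernel $K$. Both $T$ and
$\Gamma$ are positive semidefinite and $\Gamma$ is definite on $\CN$, so $\Id+K$ is
injective. It is invertible by the Fredholm alternative. Put
$R(y,\cdot)=-(\Id+K)^{-1}K(y,\cdot)$, in the version for which
\begin{equation}\label{eq:resolvent}
 R(y,y')+K(y,y')+\int R(y,z)K(z,y')\,m(\dd z)=0
\end{equation}
for all $y,y'$. This kernel is bounded and $(\Id+R)(\Id+K)=\Id$.

3. The function $\Gamma\psi=a-T\psi$ lies in $\CN$ and is orthogonal to $\CN$, so it
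vanishes. Hence $a_r-\psi_r$ is given by \eqref{eq:T} with
$\chi=\sum_{s\ne r}\psi_s(v_s)+\psi_0^\top x$. This $\chi$ is bounded by $C\sup|a|$
and does not depend on $v_r$, which gives the Lipschitz bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:margins}]
\emph{Conditional expectations of the weights.} The \emph{pattern} of a tuple is
the partition of the positions $0,\dots,d$ into blocks of equal indices. Fix a
pattern and the data of the individuals in some of its blocks. Call the other
blocks free, and let their number be $d+1-\nu$. We claim that
\begin{equation}\label{eq:pattern}
 \BE[h(\bi)\mid\text{fixed data}]\le
 \begin{cases}
 C\Delta^{-(\nu-2)_+}&\text{if at least one block is fixed},\\
 C\Delta^{-(\nu-1)_+}&\text{if no block is fixed}.
 \end{cases}
\end{equation}
Let $u\le\nu$ be the number of positions in fixed blocks. By (G3), the coordinates
supplied by free blocks have a bounded joint density. There are three cases.
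\begin{itemize}
\item Position $0$ is fixed. If $u=1$, then $\int\kappa_{i_0}\dd v\le C$ gives the
bound $C$. If $u\ge2$, the life line and one fixed coordinate confine each of the
$d+1-u$ free coordinates to an interval of length $4\Delta$. This gives
$C\Delta^{1-d}\Delta^{d+1-u}=C\Delta^{2-u}$.
\item Position $0$ is free and alone in its block. Then $\BE\kappa_{i_0}(v)\le C$
gives the bound $C$.
\item Position $0$ is free and shares its block with $l\ge1$ other positions, so
that $\nu\ge u+l$. By (G2), every coordinate of $V_\bi$ must be within $2\Delta$ of
that of $V_{i_0}$. The $d-u-l$ other free coordinates each contribute a factor
$C\Delta$. If $u\ge1$, a fixed coordinate also confines a coordinate of $V_{i_0}$,
which contributes one more such factor. The bound is $C\Delta^{2-u-l}$ if $u\ge1$,
and $C\Delta^{1-l}$ if $u=0$.
\end{itemize}
This proves \eqref{eq:pattern}.

\emph{Row sums.} Write $h^\chi(\bi)=h(\bi)\chi(V_\bi,X_{i_0})$. For $0\le r\le d$ let
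\[
 U_r(i)=n^{-d}\sum_{\bi:\,i_r=i}h^\chi(\bi),
\]
and let $t_r(\xi_i)$ be the conditional expectation of $h^\chi(\bi)$ given $\xi_i$,
for a tuple of distinct indices with $i_r=i$. For $r\ge1$ and $I_i=1$ we have
$U_r(i)=(T_n\chi)_r(V_{ir})$, and $t_r$ is given by \eqref{eq:T} with $\bar p$ in
place of $p$. By \eqref{eq:section},
\begin{equation}\label{eq:t}
 t_0(\xi_i)=e^{\theta^\top X_i}\int\kappa_i\,\mu\,\chi(\cdot,X_i)\,\dd v,\qquad
 t_r(\xi_i)=I_i\,(T\chi)_r(V_{ir})+O(\Delta)\quad(r\ge1).
\end{equation}
Apply Lemma \ref{lem:KimVu} to each pattern, conditionally on $\xi_i$. By
\eqref{eq:pattern}, the numbers $\mathsf M_S$ are at most
$Cn^{1-\nu}\Delta^{-(\nu-2)_+}$. This equals $C$ for $\nu=1$, and
$Cn^{-1}\lambda^{2-\nu}\le C\delta^2$ for $2\le\nu\le d+1$. The value $\nu=1$ occurs
only if all indices are distinct and no other individual is fixed. Hence
\begin{equation}\label{eq:rows}
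 U_r(i)-t_r(\xi_i)\prec\delta,\qquad
 n^{-d}\sum_{\substack{\bi:\,i_r=i\\ \text{some index repeated}}}h(\bi)\prec\delta^2,
 \qquad
 n^{-d}\sum_{\bi:\,i_r=i,\ i_s=i'}h(\bi)\prec\delta^2
\end{equation}
for $s\ne r$, where for the last bound we also condition on $\xi_{i'}$.

\emph{Proof of 1.} By \eqref{eq:rows}, the tuples containing $i$ contribute
$n^{-1}\sum_rt_r(\xi_i)+O_\prec(\delta/n)$ to $Q_n\chi$. In particular, their total
$Q_n$-mass is $O_\prec(1/n)$. Resampling one individual thus changes
$Q_n\chi-n^{-1}\sum_i\sum_rt_r(\xi_i)$ by $O_\prec(\delta/n)$. Lemma
\ref{lem:resample} gives
\begin{equation}\label{eq:total}
 Q_n\chi=\BE Q_n\chi+\frac1n\sum_{i=1}^n\sum_{r=0}^d\big(t_r(\xi_i)-\BE t_r\big)
 +O_\prec(\delta n^{-1/2}).
\end{equation}
By \eqref{eq:pattern}, a pattern with $d+1-\nu$ blocks, $\nu\ge1$, contributes
$O(n^{-1}\lambda^{1-\nu})$ to $\BE Q_n\chi$. Only the constant tuples have $\nu=d$.
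Therefore
\begin{equation}\label{eq:mean}
 \BE Q_n\chi=\BE t_0+n^{-d}\,\BE\big[I\,\kappa(V)\,(w\chi)(V,X)\big]
 +O\Big(\max_{0\le l\le d-2}n^{-1}\lambda^{-l}\Big).
\end{equation}
Since $\BE t_0=\pi\chi+O(\Delta)$, we obtain
$|Q_n\chi-\pi\chi|\le C\Delta+O_\prec(n^{-1/2}+\delta^2)$. Together with
\eqref{eq:t}, \eqref{eq:rows} and $P_nx-\pi x\prec n^{-1/2}$, this proves part 1.

\emph{Proof of 2.} The terms of $\varphi\varphi'$ that involve a covariate, or the
same axis twice, are covered by part 1. For two different axes $r$ and $s$, define
the $n\times n$ matrix
\[
 Z(i,i')=n^{-d}\sum_{\bi:\,i_r=i,\ i_s=i'}h^\chi(\bi).
\]
We have to show that it differs in spectral norm by $O_\prec(\delta+\Delta)$ from
the matrix with entries $n^{-1}I_iI_{i'}K^\chi(V_{ir},V_{i's})$. The spectral norm
is at most the largest absolute row or column sum. By \eqref{eq:rows}, tuples with a
repeated index thus contribute $O_\prec(\delta^2)$. For the other tuples, let
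$g(\bi)$ be the expectation of $h^\chi(\bi)$ over $\xi_{i_0}$. It is bounded by
(G1).

Consider first the matrix formed from $g$. Its diagonal is zero. By Lemma
\ref{lem:KimVu}, its other entries are
$n^{-1}I_iI_{i'}\{\tilde K^\chi(V_{ir},V_{i's})+O_\prec(n^{-1/2})\}$, where
$\tilde K^\chi$ is defined as $K^\chi$ but with $\bar p$ in place of $p$ in
$\chi\pi$. By \eqref{eq:section} and Hoeffding's inequality, the matrix with
entries $n^{-1}I_iI_{i'}|\tilde K^\chi-K^\chi|(V_{ir},V_{i's})$ has row and column
sums $O_\prec(\Delta+n^{-1/2})$. This is the required approximation.

It remains to show that the matrix formed from $h^\chi-g$ has norm
$O_\prec(\delta)$. Let $S$ be a uniformly random subset of $\{1,\dots,n\}$. The sum
over tuples of distinct indices is $2^{d+1}$ times the average over $S$ of the sum
restricted to $i_0\in S$ and $i_1,\dots,i_d\notin S$. By Minkowski's inequality, it
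suffices to bound moments for a fixed $S$. The restricted matrix is
$\sum_{l\in S}(Z_l-\BE'Z_l)$, where $Z_l$ collects the terms $n^{-d}h^\chi(\bi)$ with
$i_0=l$, and $\BE'$ is the expectation given the individuals outside $S$. Given
these individuals, the $Z_l$ are independent. By \eqref{eq:rows}, the absolute row
and column sums of each $Z_l$ are $O_\prec(\delta^2)$, and those of the entrywise
sum $\sum_l|Z_l|$ are $O_\prec(1)$. The symmetric matrices $\sum_lZ_lZ_l^\top$ and
$\sum_lZ_l^\top Z_l$ therefore have absolute row sums $O_\prec(\delta^2)$.
Conditional symmetrisation and Lemma \ref{lem:matrix} complete the proof of part 2.

\emph{Proof of 3.} We have $(G_n\rho)(y)=(Q_n-P_n)g_y$, where $g_y$ is the additive
function with components $G(y,\cdot)$. For deterministic $y$ this is
$O_\prec(\delta')$ by part 1. For $y=V_{ir}$, replace individual $i$ in $Q_n-P_n$ by
an independent copy. This changes the measure by $O_\prec(1/n)$ in total variation
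and makes it independent of $y$. A union bound over the atoms finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
We first show that for regular $\chi$,
\begin{align}
 \BE\big[I\,\kappa(V)\chi(V,X)\big]
 &=\Delta^{1-d}\Big(\frac{\pi\chi}{d+1}+O(\Delta)\Big),\label{eq:own}\\
 \BE\Big[e^{\theta^\top X}\int\kappa^2\mu\,\chi(\cdot,X)\,\dd v\Big]
 &=\Delta^{1-d}\Big(\frac{2\pi\chi}{d+1}+O(\Delta)\Big).\label{eq:square}
\end{align}
Let $\{\cdot\}$ denote the fractional part. The line through $v$ in direction
$\mathbf 1$ entered the cell of $v$ a time $\Delta c_-(v)$ earlier and leaves it a
time $\Delta c_+(v)$ later, where
\[
 c_-(v)=\min_r\{v_r/\Delta\},\qquad c_+(v)=1-\max_r\{v_r/\Delta\}.
\]
Both functions have average $1/(d+1)$ on every cell. By regularity and
\eqref{eq:section}, $\pi(c_\pm\chi)=\pi\chi/(d+1)+O(\Delta)$.

The event ends the life line, so $\kappa(V)=\Delta^{1-d}c_-(V)$ unless the event
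occurs within time $\Delta$ of the start of the life line. This has probability
$O(\Delta)$, because the intensity is bounded. Hence \eqref{eq:own} holds. Next,
$\int\kappa^2\mu\chi\,\dd v=\int\kappa\,\overline{\mu\chi}\,\dd\eta$. Along the life
line, $\kappa=\Delta^{1-d}(c_-+c_+)$ except in its first and last cells, which have
$\eta$-measure at most $2\Delta$. Taking expectations gives \eqref{eq:square}.

1. Insert \eqref{eq:mean} into \eqref{eq:total}, with $\chi=\psi$, and use
\eqref{eq:t}, \eqref{eq:own} and \eqref{eq:intermediate}. This gives
\[
 Q_n\psi=\frac1n\sum_{i=1}^nt_0(\xi_i)+\sum_{r=1}^d\int(T\psi)_r\,\dd(F_{rn}-F_r)
 +\frac{\pi(w\psi)}{(d+1)D}+\Rem .
\]
Furthermore,
\[
 P_n\psi-\frac1n\sum_{i=1}^nt_0(\xi_i)=\BM_n\psi
 +\frac1n\sum_{i=1}^ne^{\theta^\top X_i}\int(\mu\psi-\overline{\mu\psi})\,\dd\eta_i .
\]
The last summands are iid and $O(\Delta)$. Their mean is
$\BE[e^{\theta^\top X}\int(\mu\psi-\overline{\mu\psi})(p-\bar p)\,\dd v]=O(\Delta^2)$.
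Their average is thus $O(\Delta^2)+O_\prec(\Delta n^{-1/2})=\Rem$.

2. Now $\Delta\le1/n\le\delta^2$. The extra points contribute
$O_\prec(\delta'^2)=\Rem$ to the inner product. Fix $r\ge1$, and put
$S^\chi=(T_n\chi-T\chi)_r$ and $\Phi=\int S^\psi S^1\,\dd F_{rn}$. It suffices to
show that $\Phi=2\pi(w\psi)/((d+1)D)+\Rem$.

Resample individual $i$. The term of $\Phi$ belonging to its own atom is
$O_\prec(\delta^2/n)$. On the other atoms, $S^\psi$ and $S^1$ are $O_\prec(\delta)$,
and they change by $O_\prec(1/n)$ in $L^1(F_{rn})$, as this bounds the mass of the
tuples containing $i$. So $\Phi$ changes by $O_\prec(\delta/n)$, and Lemma
\ref{lem:resample} gives $\Phi-\BE\Phi\prec\delta n^{-1/2}$.

By \eqref{eq:t} and \eqref{eq:rows}, $I_1S^\chi(V_{1r})$ equals, up to
$O_\prec(\delta^2)$, the part of $U_r(1)$ with distinct indices, centred given
$\xi_1$. Hence
\[
 \BE\Phi=n^{-2d}\sum_{\bi,\bi'}\BE\,\mathrm{Cov}\big(h^\psi(\bi),h(\bi')\mid\xi_1\big)
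 +\Rem ,
\]
where each tuple has distinct indices and $i_r=i'_r=1$. Suppose that the two tuples
share $l$ individuals besides the first. There are $O(n^{2d-l})$ such pairs. For
$l=0$ the covariance vanishes. For $l\ge1$, conditioning on the individuals of
$\bi$ and applying \eqref{eq:pattern} to $\bi'$ bounds it by $C\Delta^{1-l}$. The
pairs with $1\le l\le d-1$ therefore contribute $O(n^{-1}\lambda^{1-l})=\Rem$.

For $l=d$, the tuple $\bi'$ is a permutation of $\bi$. We claim that if
$\bi'\ne\bi$, both weights are positive with probability $O(\Delta^d)$. Condition on
$\xi_1$ and $\xi_{i_0}$. Positivity of $h(\bi)$ confines $V_{i_ss}$ to an interval
of length $4\Delta$ for each of the $d-1$ positions $s\notin\{0,r\}$. Positivity of
$h(\bi')$ adds a further constraint of the same width. If $i_0'=i_0$, some
individual $i_s$ occupies a different position $s'$ in $\bi'$, and its coordinate
$s'$ is confined as well. If $i_0'=i_s$ for some $s\notin\{0,r\}$, then $i_0$
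occupies a position $s'\notin\{0,r\}$ in $\bi'$, and by (G2) the difference
$V_{i_ss'}-V_{i_sr}$ is within $2\Delta$ of $V_{i_0s'}-V_{1r}$. In both cases
$V_{i_s}$ is subject to two linearly independent constraints, and the claim follows
from (G3). These pairs contribute
$O(n^{-d}\Delta^{2-2d}\Delta^d)=O(\Delta/D)$.

Finally, let $\bi'=\bi$. Since $w(v,x)\prod_sf_s(v_s)=e^{\theta^\top x}\mu(v)$, the
expectation $\BE[h^\psi(\bi)h(\bi)]$ is the left side of \eqref{eq:square} with
$\chi=w\psi$. The product of the conditional means is bounded, and there are
$n^d(1+O(1/n))$ such pairs. They contribute $2\pi(w\psi)/((d+1)D)+\Rem$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:solution}]
All bounds in this proof hold with high probability. By \eqref{eq:resolvent}, the
operator $(\Id+R_n)(\Id+K_n)-\Id$ has kernel $\int R(y,z)K(z,y')\,(m_n-m)(\dd z)$.
This is $O_\prec(n^{-1/2})$ at all pairs of atoms, by Hoeffding's inequality given
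the individuals to whom $y$ and $y'$ belong. Hence $J=(\Id+K_n)^{-1}$ exists and
equals $\Id+R_n+O_\prec(n^{-1/2})$ in both operator norms. In particular,
$\|J\|_2+\|J\|_\infty\le C$.

Let $H=T_n+\Gamma_n$, acting on $L^2(m_n)$, and write $H=\Id+K_n+E$. By Lemma
\ref{lem:margins}(2), $\|E\|_2\prec\delta+\Delta$, so $\|E\|_2\le n^{-c}$. Thus $H$ is
invertible and
\begin{equation}\label{eq:inverse}
 \|H^{-1}-\Id-R_n\|_2\le Cn^{-c}.
\end{equation}
The weights are nonnegative and $\|T_n1\|_\infty\le C$, so
$\|T_n\chi\|_\infty\le C\sup|\chi|$ for all $\chi$ simultaneously. Hence
$\|E\|_\infty\le C$. For every integer $q$,
\[
 H^{-1}=\sum_{l<q}(-JE)^lJ+(-JE)^qH^{-1}.
\]
Each atom of $m_n$ has mass at least $1/n$, so the $\|\cdot\|_\infty$-norm of the
last operator is at most $C\sqrt n\,(Cn^{-c})^q$. A fixed $q>1/(2c)$ gives
$\|H^{-1}\|_\infty\le C$.

Since $\|\rho\|_\infty\le n^{-c}$, the map
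\[
 \varphi\mapsto-H^{-1}\big(\rho+T_n(e^\varphi-1-\varphi)\big)
\]
is a contraction of the $\|\cdot\|_\infty$-ball of radius
$2\|H^{-1}\|_\infty\|\rho\|_\infty$ into itself. Its fixed point $\hphi$ satisfies
the first bound of the lemma, and for all $\varphi$,
\[
 \langle\Gamma_n\hphi,\varphi\rangle=P_n\varphi-Q_n(e^{\hphi}\varphi).
\]
The right side vanishes for $\varphi\in\CN$, while $\Gamma_n\hphi\in\CN$. Hence
$\Gamma_n\hphi=0$, and $\hphi$ is a critical point of the concave function $L_n$.

As $H$ is invertible and $\Gamma_n$ has rank $d-1$, the null space of $T_n$ is
exactly $\CN$. So $Q_n(\varphi^2)>0$ for $\varphi\notin\CN$, and $L_n$ is strictly
concave modulo $\CN$. Finally,
\[
 (\Id+K_n)(\hphi+\rho)=K_n\rho-E\hphi-T_n(e^{\hphi}-1-\hphi).
\]
By Lemma \ref{lem:margins}(3), the right side has $\|\cdot\|_2$-norm
$O_\prec(\delta'+(\delta+\Delta)^2)=O_\prec(\delta')$.
\end{proof}

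\begin{proof}[Proof of Corollary \ref{cor:threshold}]
We have $\Delta^2=o(n^{-1/2})$, so the two limits follow from Theorem
\ref{thm:main} and the Donsker property in Step 3 of its proof. If $\sqrt n/D\to0$,
the expansion gives efficiency. Otherwise $\sqrt n/D$ tends to a limit in
$(0,\infty]$ along a subsequence, and efficiency fails because $(B,b_0)\ne0$.
Lastly, $D/\sqrt n=(\Delta\,n^{(2d-1)/(2d-2)})^{d-1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bands}]
A direction in the parameter space of the GLM is an element $\varphi$ of
$L^2(m_n)$ that is constant on bins. The observed information is the form
$nQ_n(e^{\hphi}\varphi^2)$. The derivative of $\hat A(v)$ is
$\langle\hat a^v,\varphi\rangle$, where $\hat a^v_0=0$,
\[
 \hat a^v_r=w_re^{\hphi_r}\,\bar 1_{[0,v_r]}\prod_{s\ne r}\hat A_s(v_s),
\]
and the bar now denotes bin averages. Recall that $w_re^{\hphi_r}$ is constant on
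bins. Hence $\hat a^v$ is constant on bins, and the operator
$\hat H\varphi=T_n(e^{\hphi}\varphi)+\Gamma_n\varphi$ preserves this property. Also
$\hat a^v$ is orthogonal to $\CN$ in $L^2(m_n)$. It follows that
\[
 n\,\mathrm{Cov}\big(G^*(v),G^*(v')\mid\text{data}\big)
 =\langle\hat a^v,\hat H^{-1}\hat a^{v'}\rangle .
\]
With high probability $\|\hat H-H\|_2\le C\|\hphi\|_\infty$. Moreover,
$\|\hat a^v-a^v\|_2\to0$ in probability, where $a^v$ is given by \eqref{eq:av}. By
\eqref{eq:inverse} and the law of large numbers for $V$-statistics, the covariance
converges in probability to
\[
 \int a^v\,(\Id+R)a^{v'}\,\dd m=\pi(\psi_v\psi_{v'}),
\]
which is the covariance of $\BG$. The same argument with a unit vector at the extra
points shows that the estimated covariance of $\hat\theta$ is consistent. This
proves the claim on Wald intervals.

Let $\tilde F_{rn}$ be the linear interpolation on the grid of the distribution
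function of $F_{rn}$. With high probability, for all $v,v'$,
\[
 n\,\mathrm{Var}\big(G^*(v)-G^*(v')\mid\text{data}\big)
 \le C\|\hat a^v-\hat a^{v'}\|_2^2
 \le C\sum_{r=1}^d|\tilde F_{rn}(v_r)-\tilde F_{rn}(v'_r)|.
\]
The covering numbers at radius $u$ of the canonical semimetric of $\sqrt nG^*$ are
thus at most $Cu^{-2d}$ for $u\le1$. The $\tilde F_{rn}$ converge uniformly to
continuous limits, so Dudley's entropy bound gives asymptotic equicontinuity. Hence
the conditional law of $\sqrt nG^*$ converges weakly to that of $\BG$, in
probability. The norm of the nonzero centred Gaussian element $\BG$ of $C(W)$ has a
continuous distribution. The claim now follows from Corollary \ref{cor:threshold}
and \cite[Lemma 23.3]{Vaart}.
\end{proof}

\section{Background on concentration}\label{app:background}

Let $\xi_1,\dots,\xi_n$ be iid. If $|\zeta|\le n^C$ and $a_n\ge n^{-C}$, then
$\zeta\prec a_n$ holds exactly when $\|\zeta\|_{L^q}=O(n^\varepsilon a_n)$ for all
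$q$ and $\varepsilon>0$. This applies to all sums of weights above, since
$\kappa_i\le\Delta^{1-d}\le n^d$ when $D\ge1$.

The first lemma is a moment version of the inequality of Kim and Vu \cite{KimVu};
see also the moment inequalities of \cite{GineLatalaZinn}. We include a proof of
the form that we need.

\begin{lem}\label{lem:KimVu}
Let $g$ be a bounded function of $l$ arguments, and let $U$ be the sum of
$g(\xi_{i_1},\dots,\xi_{i_l})$ over all tuples of distinct indices. For
$S\subseteq\{1,\dots,l\}$ put
\[
 \mathsf M_S=n^{l-|S|}\sup\BE\big[|g(\xi_1,\dots,\xi_l)|\,\big|\,\xi_s,\ s\in S\big],
\]
and let $\mathsf M=\max_S\mathsf M_S$ and
$\mathsf M'=\max_{S\ne\emptyset}\mathsf M_S$. For $q\ge2$,
\[
 \|U\|_{L^q}\le C_{l,q}\,n^{l/q}\,\mathsf M,\qquad
 \|U-\BE U\|_{L^q}\le C_{l,q}\,n^{l/q}\sqrt{\mathsf M\mathsf M'} .
\]
\end{lem}

\begin{proof}
Colour the indices independently and uniformly with $l$ colours. Then $U$ is $l^l$
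times the average of the sum restricted to tuples in which $i_s$ has colour $s$ for
every $s$. It suffices to bound this restricted sum, again called $U$, for a fixed
colouring. We use induction on $l$; the case $l=0$ is trivial.

Write $U=\sum_i\zeta_i$ according to the first index, and let $\BE_1$ integrate over
the variables of the first colour. Given the other variables, the $\zeta_i$ are
independent. The variable $\BE_1U$ is a restricted sum of order $l-1$ whose
constants $\mathsf M,\mathsf M'$ are no larger than those of $U$. Given $\xi_i$, the
variable $\zeta_i$ is a restricted sum of order $l-1$ whose constant $\mathsf M$ is
at most the original $\mathsf M'$.

For the first bound we may assume $g\ge0$. Rosenthal's inequality gives
\[
 \|U\|_{L^q}\le C_q\big(\|\BE_1U\|_{L^q}+n^{1/q}\max_i\|\zeta_i\|_{L^q}\big),
\]
and the bound follows by induction. For the second, symmetrisation and Khintchine's
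inequality give
\[
 \|U-\BE_1U\|_{L^q}\le C_q\Big\|\Big(\sum_i\zeta_i^2\Big)^{1/2}\Big\|_{L^q}
 \le C_q\Big\|\max_i|\zeta_i|\Big\|_{L^q}^{1/2}\Big\|\sum_i|\zeta_i|\Big\|_{L^q}^{1/2}.
\]
By the first bound, this is at most $C_{l,q}n^{l/q}\sqrt{\mathsf M\mathsf M'}$. The
induction hypothesis applies to $\BE_1U-\BE U$.
\end{proof}

\begin{lem}\label{lem:resample}
Let $\Phi$ be a bounded function of $\xi_1,\dots,\xi_n$, and let $\Phi^{(i)}$ be
obtained by replacing $\xi_i$ with an independent copy. For $q\ge2$,
\[
 \|\Phi-\BE\Phi\|_{L^q}\le C_q\sqrt n\,\max_i\|\Phi-\Phi^{(i)}\|_{L^q}.
\]
\end{lem}

\begin{proof}
The Doob martingale of $\Phi$ has increments
$\BE[\Phi-\Phi^{(i)}\mid\xi_1,\dots,\xi_i]$. Apply the inequalities of Burkholder,
Minkowski and Jensen.
\end{proof}

\begin{lem}[{\cite[Theorem 1.5]{Tropp}}]\label{lem:matrix}
Let $Z_l$ be finitely many fixed $n\times n$ matrices, let $\epsilon_l$ be
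independent symmetric signs, and put
$\sigma^2=\max(\|\sum_lZ_lZ_l^\top\|,\|\sum_lZ_l^\top Z_l\|)$, where $\|\cdot\|$ is
the spectral norm. For $t>0$,
\[
 \BP\Big(\Big\|\sum_l\epsilon_lZ_l\Big\|\ge t\Big)\le2n\,e^{-t^2/(2\sigma^2)} .
\]
\end{lem}

\end{document}
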